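\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Cost of Sampling from Noisy Evaluations of the Log-Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several Monte Carlo methods need nothing more than unbiased estimates of the
log-target. In dimension $d$ and with noise variance $s^2$, the best guarantee
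available for them is of order $ds^2$ evaluations per sample. We show that the
costs of dimension and noise add rather than multiply. For well-conditioned
log-concave targets, the minimax number of evaluations needed to reach
Wasserstein error $\delta\sqrt d$ is $d+s^2\delta^{-2/3}$, up to logarithmic
factors, for every $\delta$ between $d^{-3/8}$ and a constant. The upper bound
comes from a doubly stochastic gradient-free bounce which turns evaluation errors
of unknown law into Gaussian noise of known covariance. The lower bound holds for
all algorithms. It comes from targets whose mean is displaced by a force that can
be detected only inside the small wells of a random landscape. For constant
accuracy in total variation, the factor multiplying $s^2$ lies between $d^{1/4}$
and $d^{1/3}$, again up to logarithms.
\end{abstract}
{\small Keywords:} doubly stochastic algorithms; gradient-free sampling;
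intractable likelihood; log-concave sampling; oracle complexity.

\section{Introduction}

In many applications the potential $U$ of a target $\pi\propto e^{-U}$ can only be
estimated. It may be a sum over a large data set, an average over simulations, or
an energy which is itself computed by Monte Carlo. Vanetti,
Bouchard-C\^ot\'e, Deligiannidis and Doucet \cite{VBDD} observed that
discrete-time piecewise-deterministic samplers have two properties suited to this
situation. A bounce can be performed without gradients, by rejection sampling of a
Gaussian velocity. Also, an accept--reject decision can be made from unbiased
estimates of $U$, by testing whether a Poisson process is empty. Their results
concern invariance, and leave open how many estimates a sampler has to consume.

The familiar answer is a product. A gradient-free chain needs about $d$ steps to
cross a $d$-dimensional target. Each step compares two values of $U$ which differ
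by order one, and this takes about $s^2$ estimates of variance $s^2$. To our
knowledge no published guarantee improves on $ds^2$, and no lower bound shows that
this product is needed. We determine the optimal cost over a wide range of
accuracies.

First, we give an algorithm which reaches Wasserstein error $\delta\sqrt d$ with
about $d+s^2\delta^{-2/3}$ evaluations. At fixed $\delta$, noise of variance as
large as $d$ therefore costs only logarithmic factors. The algorithm never
estimates a value of $U$ accurately. It evaluates $U$ across a wide Gaussian cloud
around the current state, where differences of $U$ are large, and uses these
evaluations to tilt a Gaussian velocity.

Second, we prove that no algorithm does better when $\delta\ge d^{-3/8}$. A cloud
of width $r$ per coordinate gives useful information at cost $s^2/r^2$, but it
misses structure on finer scales. We show that such structure can move the mean of
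a well-conditioned log-concave target by about $r^3\sqrt d$, and that no adaptive
strategy detects this displacement cheaply. Setting $r^3=\delta$ gives the
exponent $2/3$.

Section \ref{sec:setting} fixes the model, reviews earlier work and states the
results. Section \ref{sec:upper} describes the sampler and Section
\ref{sec:lower} the hard targets. The upper bounds are proved in Appendix
\ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\section{Sampling with a noisy log-target}\label{sec:setting}

\subsection{Setting}

We write $\gamma=\N(0,I)$ and $\gamma_b=\N(b,I)$ for Gaussian laws on $\R^d$.
Variables called $Z,Z',Z_j,\dots$ are independent with law $\gamma$. The Euclidean
norm is $|\cdot|$ and $\|X\|_p=(\E|X|^p)^{1/p}$. The letters $c,C$ denote positive
universal constants which may change from line to line. Throughout, $\kappa\ge2$
and $s\ge1$ are known.

\begin{itemize}
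\item[(\textbf{A1})] Conditions on the target $\pi\propto e^{-U}$
\begin{enumerate}
\item The potential $U\in C^2(\R^d)$ satisfies
$I\preceq\nabla^2U\preceq\kappa I$.
\item Its minimizer satisfies $|x_*|\le\sqrt d$.
\end{enumerate}
\item[(\textbf{A2})] Conditions on the estimator
\begin{enumerate}
\item An evaluation at $x$ returns $\widehat U(x)=U(x)+\xi$, where $\xi$ is drawn
afresh from an unknown law which may depend on $x$.
\item This law satisfies $\E\xi=0$ and $\E\exp(|\xi|/s)\le3$.
\end{enumerate}
\end{itemize}
Gaussian errors of variance $s^2$ satisfy (A2). Common random numbers are not
available in this model.

An algorithm with budget $n$ makes at most $n$ evaluations, whatever replies it
receives, and then returns a point $Y$. It may be randomized and may choose the
evaluation points adaptively anywhere in $\R^d$. Let $N_{\rm W}(\delta)$ be the
smallest budget for which some algorithm guarantees
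\[
W_2(\mathrm{Law}(Y),\pi)\le\delta\sqrt d
\]
under (A1) and (A2), where $W_2$ is the quadratic Wasserstein distance. Thus
$\delta$ is a root mean square error per coordinate. Let $N_{\rm TV}(\epsilon)$ be
the corresponding budget for total variation error $\epsilon$.

\subsection{Existing results}

\subsubsection{Noisy Metropolis--Hastings algorithms}

The penalty method \cite{CD} corrects for Gaussian errors of known variance. The
Poisson scheme of \cite[Section 5.1]{VBDD} allows general errors, provided that its
event rate can be bounded. Pseudo-marginal methods \cite{AR} use unbiased estimates
of $e^{-U}$ instead. Their scaling theory recommends keeping the variance of the
log-estimate of order one at each step \cite{DPDK,STRR}, which leads to the product
described in the introduction.

\subsubsection{Non-asymptotic upper bounds}

Langevin schemes driven by noisy finite differences are analysed in \cite{RSBG}.
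The closest result to ours is due to Chen, Chewi, Daskalakis and Rakhlin
\cite[Theorem 3.5]{CCDR}; see also \cite{GLL}. For light-tailed errors they obtain
total variation error $\epsilon$ with about $\kappa ds^2$ evaluations, with only
logarithmic dependence on $\epsilon$. They expect that sublinear dependence on $d$
is impossible. We confirm this for an additive term, and show that the factor
multiplying $s^2$ can be much smaller.

\subsubsection{Lower bounds}

Lower bounds for noisy gradients appear in \cite{CBL,CCDR,OW}. With exact
gradients, $d^{o(1)}$ queries suffice for well-conditioned targets \cite{OAI}. The
rate $\delta^{-2/3}$ also occurs for the randomized midpoint method \cite{SL},
where it is optimal for the pathwise approximation of a given diffusion
\cite{CLW}. Our lower bound has a different origin, and places no restriction on
how the sample is produced.

\subsection{Main results}

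There are universal constants $d_0$ and $\delta_0>0$ for which the following
statements hold.

\begin{thm}\label{thm:W}
Let $d\ge d_0$, $0<\delta\le\delta_0$ and $L=\log(d\kappa s/\delta)$. Then
\[
c\left(d+\frac{s^2\min\{\delta^{-2/3},d^{1/4}\}}{\log^2(ds)}\right)
\le N_{\rm W}(\delta)\le C\kappa^2L^7\left(d+s^2\delta^{-2/3}\right).
\]
In particular, for fixed $\kappa$ and $d^{-3/8}\le\delta\le\delta_0$, the minimax
cost is $d+s^2\delta^{-2/3}$ up to logarithmic factors.
\end{thm}

\begin{thm}\label{thm:TV}
Let $d\ge d_0$, $0<\epsilon\le1/4$ and $L=\log(d\kappa s/\epsilon)$. Then
\[
c\left(d+\frac{s^2d^{1/4}}{\log^2(ds)}\right)
\le N_{\rm TV}(\epsilon)\le
C\kappa^2L^9\left(d+s^2d^{1/3}\epsilon^{-2/3}\right).
\]
\end{thm}

Both lower bounds hold already for $\kappa=2$ and Gaussian errors of known
variance.

\section{A doubly stochastic gradient-free sampler}\label{sec:upper}

\subsection{Gaussian bounces from noisy evaluations}

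Let $U_r(x)=\E U(x+rZ)$. Random finite differences give unbiased estimates of
$\nabla U_r$ \cite{NS}, but the law of their error is unknown. We need an estimate
whose error is Gaussian with known covariance. Such an error can replace part of
the noise that the sampler has to inject in any case.

For $|u|\le1$, let
\[
T_uf(w)=\E f\big(uw+\sqrt{1-u^2}\,Z\big).
\]
This operator multiplies the Hermite component of degree $k$ by $u^k$. Its
derivative at $u=0$ therefore extracts the linear component of $f$. As in Pisier's
bound on the Gaussian projection \cite[Chapter 2]{Pis}, we approximate this
derivative by a signed combination of the $T_u$. For odd $m$, put
$u_i=\frac12\cos(i\pi/m)$ for $0\le i\le m$, and let $a_i$ be the derivative at
zero of the $i$-th Lagrange polynomial on these nodes. Then
\begin{equation}\label{eq:weights}
\sum_ia_iu_i^k=\mathbb I(k=1)\quad(0\le k\le m),\qquad\sum_i|a_i|=2m.
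\end{equation}
For the second identity, note that $\omega(u)=\prod_i(u-u_i)$ is even. Hence
$a_i=-\omega(0)/\{u_i^2\omega'(u_i)\}$ alternates in sign, and it suffices to apply
the first identity to the Chebyshev polynomial of degree $m$ in $2u$.

Algorithm \ref{alg:bounce} combines this estimate with the two mechanisms of
\cite[Sections 3.4.3 and 5.1]{VBDD}. The Poisson test goes back to the exact
simulation of diffusions \cite{BPRF}, and is also used in \cite{CCDR}.

\begin{algorithm}[H]
\caption{Gradient-free bounce at $x$, with parameters $r,m,M$\label{alg:bounce}}
\begin{enumerate}
\item Draw $W\sim\gamma$ and $N\sim\mathrm{Poi}(2)$.
\item Repeat $N$ times, independently:
\begin{enumerate}
\item Choose $i$ with probability $|a_i|/(2m)$ and set
$V\gets u_iW+\sqrt{1-u_i^2}\,Z$.
\item Set $D\gets mM^{-1}\mathrm{sign}(a_i)\{\widehat U(x+rV)-\widehat U(x-rV)\}$
and $\bar D\gets D\,\mathbb I(|D|\le1)$.
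\item Record an event with probability $(1-\bar D)/2$.
\end{enumerate}
\item If no event was recorded, return $W$. If not, restart from Step 1.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:bounce}
Assume (A1).1 and (A2). If $M\ge Cm^2(s+r|\nabla U(x)|+\kappa r^2\sqrt d)$, then the
law of the output of Algorithm \ref{alg:bounce} is within $C2^{-m/2}$ of
$\N(r\nabla U_r(x)/M,I)$ in total variation.
\end{prop}

Fix a step size $h$, take $r=\sqrt h/2$ and let $M$ be an integer. We write $\G(x)$
for the sum of $64M^2$ independent outputs at $x$, divided by $32M$. Each use of
this symbol means a new draw. Up to a small error in total variation,
\begin{equation}\label{eq:ideal}
\G(x)\sim\N\big(\sqrt h\,\nabla U_r(x),\,I/16\big).
\end{equation}

\subsection{Algorithm description}

Let $\pi_h=\pi*\N(0,hI)$ and $p_y(\rd z)\propto e^{-U(y+\sqrt hz)}\gamma(\rd z)$.
If $y\sim\pi_h$ and $X\sim p_y$, then $y+\sqrt hX\sim\pi$. The proximal sampler
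\cite{LST,CCSW} is the $\pi_h$-invariant chain
\begin{equation}\label{eq:prox}
y\mapsto y+\sqrt h\,(X+Z),\qquad X\sim p_y.
\end{equation}
We approximate its increment by expanding the heat-flow transport \cite{KM} from
$\gamma$ to $p_y$ to first order. Gaussian smoothing of the target is also the
starting point of recent exact-gradient samplers \cite{CCLZ}. Here every quantity,
including the centre of the expansion, must be obtained from (\ref{eq:ideal}).

Let $t_j,c_j$, $1\le j\le J$, be the Gauss--Legendre nodes and weights for the
uniform law on $[0,4/5]$. Thus $c_j>0$ and $\sum_jc_j=1$. Let $\mathrm{Proj}$ denote
projection on the centred ball of radius $\varrho$.

\begin{algorithm}[H]
\caption{Sampler driven by gradient-free bounces\label{alg:main}}
\begin{enumerate}
\item Set $y\gets0$.
\item Repeat $T$ times:
\begin{enumerate}
\item Draw $Z$. For $1\le j\le J$, set
$z_j\gets t_jZ-\G(y)+(11/16-t_j^2)^{1/2}Z_j$.
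\item Set
\[
\zeta\gets\frac54Z-\sum_jc_j\,\G(y+\sqrt hz_j)
+\frac14\Big(7-\sum_jc_j^2\Big)^{1/2}Z'.
\]
\item Set $y\gets\mathrm{Proj}(y+\sqrt h\,\zeta)$.
\end{enumerate}
\item Set $\zeta_0\gets-\G(y)+\frac{\sqrt{15}}4Z''$ and return
$\mathrm{Proj}(y+\sqrt h\,\zeta_0)$.
\end{enumerate}
\end{algorithm}

Although (\ref{eq:ideal}) carries noise of order one in every coordinate, the
increment $\zeta$ is accurate to second order in $h$.

\begin{prop}\label{prop:step}
Assume (A1).1 and suppose that (\ref{eq:ideal}) holds exactly. Fix $y$, and put
$\lambda=\kappa h$ and $S=\sqrt d+\sqrt h\,|\nabla U(y)|$. If
$(4/5)^{2J}\le\lambda$, then
\[
W_2(\mathrm{Law}(\zeta),p_y*\gamma)\le5\lambda^2S,\qquad
W_2(\mathrm{Law}(\zeta_0),p_y)\le2\lambda S.
\]
\end{prop}

For fixed $\kappa$, a step thus makes an error of order $h^{5/2}\sqrt d$ in $y$ and
costs about $s^2+hd$ evaluations. About $1/h$ steps are needed, which suggests
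$h\asymp\delta^{2/3}$.

\begin{prop}\label{prop:upper}
Assume (A1).1, (A2) and $|x_*|\le R\sqrt d$ for a known $R\ge1$. Let
$0<\delta\le1/2$ and $L=\log(d\kappa Rs/\delta)$. With the parameters in
(\ref{eq:param}), Algorithm \ref{alg:main} reaches $W_2$ error $\delta\sqrt d$
within a budget of $C\kappa^2L^7(R^2d+s^2\delta^{-2/3})$.
\end{prop}

The case $R=1$ is the upper bound in Theorem \ref{thm:W}. The upper bound in
Theorem \ref{thm:TV} follows by applying the proposition to logarithmically many
localized targets.

\section{Lower bounds}\label{sec:lower}

\subsection{A linear tilt}

Let $\chi_0:\R_+\to[0,1]$ be smooth, equal to one on $[0,4]$ and to zero on
$[5,\infty)$. Put $\chi(x)=\chi_0(|x|/\sqrt d)$. Our targets depend on a hidden
vector
\begin{equation}\label{eq:theta}
\theta=\sqrt{K/d}\;\vartheta,\qquad\vartheta\sim\gamma,
\end{equation}
so that $|\theta|^2\approx K$. The simplest family is
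\begin{equation}\label{eq:easy}
U(x)=\tfrac12|x|^2-\chi(x)\ip\theta x.
\end{equation}
It gives the two additive terms at constant accuracy.

\begin{prop}\label{prop:easy}
For $d\ge d_0$, both $N_{\rm W}(\delta_0)$ and $N_{\rm TV}(1/4)$ are at least
$c(d+s^2)$.
\end{prop}

\subsection{A tilt hidden in random wells}

Let $\Phi$ be a centred Gaussian field, independent of $\theta$, with
\[
\E\,\Phi(x)\Phi(x')=A\exp\{-|x-x'|^2/(2\ell^2)\},\qquad\ell=r\sqrt d.
\]
Let $\varphi:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,1/4]$ and to one on
$[1/2,\infty)$. Let $g_0$ be smooth and odd, with $0\le g_0'\le1$, equal to the
identity on $[-1,1]$ and constant on $[2,\infty)$. For a large constant $a$, put
$g(u)=aKg_0(u/(aK))$ and define
\begin{equation}\label{eq:hard}
U(x)=\tfrac12|x|^2-\Psi(x)-\Gamma(x),\qquad\Psi=\chi\Phi,\qquad
\Gamma(x)=\varphi\big(\Psi(x)/A\big)\,g(\ip\theta x).
\end{equation}

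The idea is as follows, ignoring logarithms. A bounded Hessian permits
$A\approx r^4d$ and $K\approx r^6d$. At a point chosen without knowledge of $\Phi$
the field has size $\sqrt A$, so $\Gamma$ vanishes. At a typical point of $\pi$ the
field is close to $A$, so the tilt is fully present and moves the target by
$\theta$. An algorithm can therefore learn about $\theta$ only inside the wells
$\{\Phi>A/4\}$. With $Bs^2$ evaluations it finds $O(B)$ well-separated wells. Their
centres reveal $O(B)$ coordinates of $\theta$, and variation inside the wells yields
information of order $BKr^2$. A good sample requires information of order $K$.
Hence $B$ must be at least of order $\min(K,r^{-2})$.

\begin{prop}\label{prop:hard}
For $d\ge d_0$ and $0<\delta\le\delta_0$,
\[
N_{\rm W}(\delta)\ge\frac{cs^2\min\{\delta^{-2/3},d^{1/4}\}}{\log^2(ds)},\qquad
N_{\rm TV}(1/4)\ge\frac{cs^2d^{1/4}}{\log^2(ds)}.
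\]
\end{prop}

Propositions \ref{prop:easy} and \ref{prop:hard} together give the lower bounds in
both theorems.

\section{Discussion}

Suppose that an estimate of unit variance is obtained by averaging $s^2$ crude
estimates, and take its cost as the unit of work. A random walk tuned in the usual
way spends about $d$ units per sample. By Theorem \ref{thm:W}, the optimal amount is
$d/s^2+\delta^{-2/3}$ up to logarithms, for $\delta\ge d^{-3/8}$. Many crude
evaluations at well-spread points are thus far more useful than a few accurate ones.

Several questions remain open. Our bounds do not match for $\delta<d^{-3/8}$, and
we have not identified the exponent of $d$ in total variation. The dependence on
$\kappa$ and the logarithmic factors have not been optimized. Finally, Algorithm
\ref{alg:main} does not leave $\pi$ exactly invariant, and the bound of \cite{CCDR}
remains better when $\epsilon$ is much smaller than $1/d$ or $\kappa$ is very large.

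\appendix

\section{Proofs of the upper bounds}\label{app:upper}

We use the following standard facts.
\begin{description}
\item[(F1)] Let $\nu$ be $\alpha$-strongly log-concave. The Talagrand and
logarithmic Sobolev inequalities \cite{BGL} state that
\[
\frac\alpha2W_2^2(\nu',\nu)\le\KL(\nu'|\nu)\le
\frac1{2\alpha}\int\Big|\nabla\log\frac{\rd\nu'}{\rd\nu}\Big|^2\rd\nu'.
\]
If $X\sim\nu$ and $x_0$ is the mode, then $\E|X-x_0|^2\le d/\alpha$ and
$\Pro(\sqrt\alpha|X-x_0|\ge\sqrt d+t)\le e^{-t^2/2}$.
\item[(F2)] Under a standard Gaussian law, $\|f-\E f\|_2\le\|\nabla f\|_2$ and
$\|f-\E f\|_p\le C\sqrt p\,\|\nabla f\|_p$ for $p\ge2$. Moreover
$\mathrm{Cov}(f,\tilde f)=\int_0^1\E\ip{T_u\nabla f}{\nabla\tilde f}\,\rd u$. See
\cite{BGL,Pis}.
\item[(F3)] If $(\nu_t)$ solves the continuity equation with velocity $v_t$, then
$W_2(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^2(\nu_t)}\rd t$. If $v_t$ is continuous in $t$
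and uniformly Lipschitz in space, its flow carries $\nu_0$ to $\nu_t$
\cite[Chapter 8]{AGS}.
\end{description}

\begin{proof}[Proof of Proposition \ref{prop:bounce}]
Put $f(v)=\{U(x+rv)-U(x-rv)\}/2$, $\Lambda=r|\nabla U(x)|+\kappa r^2\sqrt d$ and
$b=r\nabla U_r(x)/M$. The function $f$ is odd and
$|\nabla f(v)|\le r|\nabla U(x)|+\kappa r^2|v|$. By (F2), $\|f\|_2\le\Lambda$ and
$\|f\|_p\le Cp\Lambda$. The linear Hermite component of $f$ is
$\ip{\E\nabla f(Z)}w=M\ip bw$, and $|b|\le\Lambda/M\le1$.

By construction, $\E[D|W]=M^{-1}\sum_ia_iT_{u_i}f(W)$. For $k>m$ we have
$|\sum_ia_iu_i^k|\le m2^{-m}$. Hence (\ref{eq:weights}) gives
\[
\|\E[D|W]-\ip bW\|_2\le m2^{-m}\Lambda/M\le2^{-m}.
\]
The marginal law of $V$ is $\gamma$, so $\|D\|_p\le Cmp(\Lambda+s)/M$. For $p=2m+2$
this is at most $1/2$, and then $\|D-\bar D\|_2^2\le\E|D|^p\le4^{-m}$. The function
$e(w)=\E[\bar D|W=w]$ therefore takes values in $[-1,1]$ and satisfies
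$\|e-\ip b\cdot\|_{L^2(\gamma)}\le2^{1-m}$.

Given $W$, the number of events is Poisson with mean $1-e(W)$. The output law is
thus $\mu\propto\exp(e)\gamma$. Both $\rd\mu/\rd\gamma$ and $\rd\gamma_b/\rd\gamma$
have $L^2(\gamma)$ norm at most $C$. By the Cauchy--Schwarz inequality,
\[
\KL(\mu|\gamma_b)+\KL(\gamma_b|\mu)=\int(e-\ip b\cdot)\,\rd(\mu-\gamma_b)\le C2^{-m}.
\]
Pinsker's inequality concludes the proof.
\end{proof}

The next lemma is a form of the bound on $W_2$ by the Stein discrepancy \cite{LNP}.

\begin{lem}\label{lem:stein}
Let $\eta$ be a standard Gaussian vector of any finite dimension, independent of
$Z$. Let $H$ be a $\lambda$-Lipschitz map into $\R^d$ with $\E H(\eta)=0$. For
$\sigma>0$, the laws of $H(\eta)+\sigma Z$ and $\sigma Z$ are within
$\lambda^2\sqrt d/(2\sigma)$ in $W_2$.
\end{lem}

\begin{proof}
Let $\tau=(\int_0^1T_u\nabla H\,\rd u)(\nabla H)^{\mathsf T}$, where $\nabla H$ is
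the Jacobian matrix. This $d\times d$ matrix is a function of $\eta$ and has
operator norm at most $\lambda^2$. Put $X_t=tH(\eta)+\sigma Z$. For a test function
$\phi$, (F2) followed by integration by parts in $Z$ gives
\[
\frac{\rd}{\rd t}\E\phi(X_t)=\E\ip H{\nabla\phi(X_t)}
=t\,\E\sum_{i,k}\tau_{ik}\partial_{ik}\phi(X_t)
=\frac t\sigma\E\ip{\tau Z}{\nabla\phi(X_t)}.
\]
The law of $X_t$ thus has velocity $(t/\sigma)\E[\tau Z|X_t]$, whose $L^2$ norm is at
most $t\lambda^2\sqrt d/\sigma$. Now apply (F3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Let $F(z)=U(y+\sqrt hz)$. This function is convex and $\nabla F$ is
$\lambda$-Lipschitz. Put
\[
b=\nabla F(0),\qquad\bar F(z)=\E F(z+Z/2),\qquad\mu=-\nabla\bar F(0).
\]
Then $|\mu+b|\le\lambda\sqrt d$, and (\ref{eq:ideal}) says that
$\G(y+\sqrt hz)\sim\N(\nabla\bar F(z),I/16)$.

Let $X\sim p_y$. Integration by parts and convexity give
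$d=\E\ip X{X+\nabla F(X)}\ge\|X\|_2^2-|b|\,\|X\|_2$. Therefore $\|X\|_2\le S$ and
\begin{equation}\label{eq:lin}
\|\nabla F(X)-b\|_2\le\lambda S.
\end{equation}
By (F1), $W_2(p_y,\gamma_{-b})\le\lambda S$. Since $\zeta_0\sim\gamma_\mu$, the second
claim follows.

\emph{The exact transport.} For $0\le t\le4/5$, let $X_t=tX+\sqrt{1-t^2}\,Z'$. The
law of $X$ given $X_t=w$ is
\[
q_{t,w}\propto e^{-F}\,\N(tw,(1-t^2)I).
\]
The law of $X_t$ solves the continuity equation with velocity
\[
v_t(w)=\E[\partial_tX_t|X_t=w]=\frac{\E[X|X_t=w]-tw}{1-t^2}=-\int\nabla F\,\rd q_{t,w},
\]
where the last step is an integration by parts. By (F1),
$W_2(q_{t,w},q_{t,w'})\le|w-w'|$, so $v_t$ is $\lambda$-Lipschitz. By (F3), the
solution of $\dot w_t=v_t(w_t)$ with $w_0=Z$ has the law of $X_t$. In particular
$\frac54w_{4/5}$ has the law of $X+\frac34Z'$, and
\begin{equation}\label{eq:exact}
\frac54Z+\frac54\int_0^{4/5}v_t(w_t)\,\rd t+\frac{\sqrt7}4Z''\sim p_y*\gamma.
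\end{equation}

\emph{First-order expansion.} By Jensen's inequality and (\ref{eq:lin}),
$\|v_t(w_t)+b\|_2\le\lambda S$. Hence $\|w_t-Z+tb\|_2\le\lambda S$. Let
$\tilde q_{t,w}=\N(tw-(1-t^2)b,(1-t^2)I)$. By (F1) and (\ref{eq:lin}),
\[
\E W_2^2(q_{t,w_t},\tilde q_{t,w_t})\le\E\int|\nabla F-b|^2\rd q_{t,w_t}\le\lambda^2S^2.
\]
The mean of $\tilde q_{t,w_t}$ is $tZ-b+t(w_t-Z+tb)$, which is within $2\lambda S$ of
$tZ+\mu$ in $L^2$. Writing $\psi=\nabla F(\mu+\cdot)$ and using the Lipschitz bound
on $\nabla F$, we obtain
\begin{equation}\label{eq:first}
\|v_t(w_t)+T_t\psi(Z)\|_2\le3\lambda^2S.
\end{equation}

\emph{Quadrature.} The rule $(t_j,c_j)$ integrates $t^k$ exactly for $k<2J$, and with
error at most $(4/5)^{2J}\le\lambda$ for larger $k$. Expanding $\psi$ in Hermite
polynomials and using (F2),
\begin{equation}\label{eq:quad}
\Big\|\frac54\int_0^{4/5}T_t\psi\,\rd t-\sum_jc_jT_{t_j}\psi\Big\|_2
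\le\lambda\|\psi-\E\psi\|_2\le\lambda^2\sqrt d.
\end{equation}

\emph{Noise.} In Step 2.a we have $z_j=\mu+t_jZ+(3/4-t_j^2)^{1/2}\eta_j$, where the
$\eta_j$ are standard Gaussian, independent of each other and of $Z$. Thus
$\E[\nabla\bar F(z_j)|Z]=T_{t_j}\psi(Z)$. Collecting the independent Gaussian terms in
Step 2.b, we can write
\[
\zeta=\frac54Z-\sum_jc_jT_{t_j}\psi(Z)+H+\frac{\sqrt7}4Z'',\qquad
H=\sum_jc_j\{T_{t_j}\psi(Z)-\nabla\bar F(z_j)\},
\]
with $Z''$ independent of $Z$ and the $\eta_j$. Given $Z$, the vector $H$ is a centred
$\lambda$-Lipschitz function of $(\eta_1,\dots,\eta_J)$. By Lemma \ref{lem:stein},
applied conditionally on $Z$, removing $H$ changes the law of $\zeta$ by at most
$\lambda^2\sqrt d$ in $W_2$. Together with (\ref{eq:exact})--(\ref{eq:quad}), this
proves the first claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Choose a small constant $c_0$, then a large constant $C_1$, then a large constant
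$C_2$. Let $m$ be the smallest odd integer above $C_2L$ and set
\begin{equation}\label{eq:param}
\begin{gathered}
h=c_0\delta^{2/3}\kappa^{-2},\qquad\varrho=C_1R\sqrt{dL},\qquad T=\lceil C_1L/h\rceil,\\
J=\lceil C_1L\rceil,\qquad M=\lceil Cm^2(s+5\kappa\varrho\sqrt h)\rceil.
\end{gathered}
\end{equation}
Then $(4/5)^{2J}\le\kappa h$.

Suppose first that (\ref{eq:ideal}) holds exactly. Let $\Delta_k$ be the $W_2$
distance from $\pi_h$ after $k$ steps, so that $\Delta_0\le(R+2)\sqrt d$. By (F1), the
law of $y+\sqrt hX$ with $X\sim p_y$ is a $(1+h)^{-1}$-Lipschitz function of $y$ in
$W_2$. The chain (\ref{eq:prox}) therefore contracts $W_2$ by this factor. Since
$\kappa\sqrt h\le1$, we have $S\le\sqrt d+|y-x_*|$, whose $L^2$ norm at step $k$ is at
most $3\sqrt d+\Delta_k$. The projection is $1$-Lipschitz. By the tail bound in (F1),
it moves a sample from $\pi$ or $\pi_h$ by at most $h\delta\sqrt d/100$ in $L^2$.
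Proposition \ref{prop:step} now gives
\[
\Delta_{k+1}\le\frac{\Delta_k}{1+h}+5\kappa^2h^{5/2}(3\sqrt d+\Delta_k)
+\frac{h\delta\sqrt d}{100}
\le\Big(1-\frac h4\Big)\Delta_k+\frac{h\delta\sqrt d}{50},
\]
where we used $\kappa^2h^{3/2}\le c_0^{3/2}\delta$. Hence
$\Delta_T\le\delta\sqrt d/4$. By the second claim of Proposition \ref{prop:step}, the
distance of the output from $\pi$ is at most
\[
\Delta_T+2\kappa h^{3/2}(3\sqrt d+\Delta_T)+h\delta\sqrt d/100\le\delta\sqrt d/2.
\]

We now couple this idealized run with the actual one. The number of calls to Algorithm
\ref{alg:bounce} is
\[
n_1=64M^2(2TJ+1)\le C\kappa^2L^7(R^2d+s^2\delta^{-2/3}).
\]
Each call ends no later than its first trial with $N=0$. The costs of the calls are
therefore dominated by independent copies of a fixed random variable with exponential
tails. We stop and return $0$ if $Cn_1$ evaluations are reached, which has probability
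at most $e^{-n_1}$.

In the idealized run, $|y|\le\varrho$ and $h|\nabla U_r(y)|\le3h\kappa\varrho\le\varrho$.
So, except with probability $TJe^{-c\varrho^2}$, every point at which $\G$ is called
has norm at most $3\varrho$. At such points $M$ meets the condition of Proposition
\ref{prop:bounce}. The two runs can thus be coupled to agree except with probability
\[
Cn_12^{-m/2}+TJe^{-c\varrho^2}+e^{-n_1}\le\delta^2d/(16\varrho^2).
\]
Both outputs have norm at most $\varrho$, so their laws are within $\delta\sqrt d/2$
in $W_2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:TV}]
We use a discrete form of stochastic localization \cite{Eld}. Let
$k_*=\lceil\log_2(8\kappa d/\epsilon^2)\rceil$, let $X\sim\pi$, and put
$O_k=X+2^{-(k-1)/2}Z_k$ for $1\le k\le k_*$. The law $\pi^k$ of $X$ given
$O_1,\dots,O_k$ has potential
\[
U(x)+\tfrac12(2^k-1)|x-\bar O_k|^2,\qquad
\bar O_k=\frac1{2^k-1}\sum_{i\le k}2^{i-1}O_i,\qquad\bar O_0=0.
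\]
In the variable $2^{k/2}(x-\bar O_k)$ this potential satisfies (A1).1, and we can
evaluate it with errors satisfying (A2). For $k\ge1$ we have
$X-\bar O_k\sim\N(0,I/(2^k-1))$. Together with (F1) for $\pi^k$, this shows that the
rescaled mode has norm at most $R\sqrt d$, with $R=C\sqrt L$, except with probability
$\epsilon/(4k_*)$.

The sequence $(O_k)$ can be generated by drawing from $\pi^k$ and adding $2^{-k/2}Z$
to obtain $O_{k+1}$. Replace each such draw by the output of Proposition
\ref{prop:upper} with $\delta=\epsilon/(k_*\sqrt d)$. The laws $\gamma_b$ and
$\gamma_{b'}$ are within $|b-b'|/2$ in total variation. Hence, when the bound on the
mode holds, the conditional law of $O_{k+1}$ changes by at most $\delta\sqrt d/2$. The
exact and approximate sequences can therefore be coupled to agree except with
probability $3\epsilon/4$.

Finally, return a draw from $\N(\bar O_{k_*},I/(2^{k_*}-1))$. For the exact sequence,
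(F1) bounds the expected relative entropy of $\pi^{k_*}$ with respect to this Gaussian
by
\[
\frac{\E|\nabla U(X)|^2}{2(2^{k_*}-1)}=\frac{\E\Delta U(X)}{2(2^{k_*}-1)}
\le\frac{\epsilon^2}8.
\]
By Pinsker's inequality this step adds an error of at most $\epsilon/4$. Summing the
$k_*\le CL$ budgets gives the result.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Preliminary calculations}

In this appendix the $i$-th evaluation returns $U(x_i)+s\xi_i$, with independent
$\xi_i\sim\N(0,1)$. The symbol $o(1)$ denotes a quantity which tends to zero as
$d\to\infty$, uniformly in the other parameters.

The first lemma limits how well an adaptively chosen subspace can align with a Gaussian
parameter. Information along a direction already in the subspace is charged only
through the dimension, however accurately that direction is measured.

\begin{lem}\label{lem:subspace}
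Let $\vartheta\sim\gamma$, the $\sigma$-field $\mathcal F_0$ and $\xi_1,\dots,\xi_n$ be
independent. For $1\le i\le n$, let $f_i$ be an $\mathcal F_{i-1}$-measurable $C^1$
function with gradient bounded by a deterministic constant. Let $\mathcal F_i$ be
generated by $\mathcal F_{i-1}$ and $f_i(\vartheta)+\xi_i$. Let
$\Pi_1\preceq\dots\preceq\Pi_{n+1}$ be orthogonal projections, with $\Pi_i$ measurable
for $\mathcal F_{i-1}$. Then
\[
\E|\Pi_{n+1}\vartheta|^2\le2\,\E\,\mathrm{rank}\,\Pi_{n+1}
+\sum_{i=1}^n\E|(I-\Pi_i)\nabla f_i(\vartheta)|^2.
\]
\end{lem}

\begin{proof}
Put $M_i=\sum_{j\le i}\xi_j\nabla f_j(\vartheta)$, $\Pi_0=0$ and $Q_i=\Pi_i-\Pi_{i-1}$.
The gradient of the log-density of $\vartheta$ given $\mathcal F_{i-1}$, evaluated at
$\vartheta$, is $M_{i-1}-\vartheta$. Integration by parts gives
$\E\ip{Q_i\vartheta}{\vartheta-M_{i-1}}=\E\,\mathrm{tr}\,Q_i$. By Young's inequality,
\begin{equation}\label{eq:ibp}
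\E|Q_i\vartheta|^2\le2\,\E\,\mathrm{tr}\,Q_i+\E|Q_iM_{i-1}|^2,\qquad1\le i\le n+1.
\end{equation}
For $i\le n$, the variable $\xi_i$ is independent of $\vartheta$ and $\mathcal F_{i-1}$,
so
\[
\E|(I-\Pi_i)M_i|^2=\E|(I-\Pi_{i-1})M_{i-1}|^2-\E|Q_iM_{i-1}|^2
+\E|(I-\Pi_i)\nabla f_i(\vartheta)|^2.
\]
Sum this identity and use $|Q_{n+1}M_n|\le|(I-\Pi_n)M_n|$. This gives
\[
\sum_{i\le n+1}\E|Q_iM_{i-1}|^2\le\sum_{i\le n}\E|(I-\Pi_i)\nabla f_i(\vartheta)|^2.
\]
It remains to sum (\ref{eq:ibp}).
\end{proof}

Let $\theta$ be as in (\ref{eq:theta}), with $K\le d$. Call the pair $(U,\theta)$
\emph{good} if
\begin{equation}\label{eq:good}
\begin{gathered}
\tfrac23I\preceq\nabla^2U\preceq\tfrac43I,\qquad|\nabla U(0)|\le\sqrt d/2,\qquad
K/2\le|\theta|^2\le2K,\\
\pi\{x:\ip\theta x<K/4\}\le1/20.
\end{gathered}
\end{equation}
By (F1), the first two conditions imply $\pi\{|x|>4\sqrt d\}=o(1)$. They also imply that
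$U(\sqrt{3/2}\,\cdot)$ satisfies (A1) with $\kappa=2$. Consequently, if
\begin{equation}\label{eq:budget}
n\ge N_{\rm TV}(1/4),\qquad\text{or}\qquad n\ge N_{\rm W}(\delta)\ \text{ and }\
K\ge1536\,\delta^2d,
\end{equation}
then some algorithm with budget $n$ has, on every good pair, total variation error at
most $1/4$ or $W_2$ error at most $\sqrt K/32$. Call such an algorithm
\emph{accurate}. We also run it on pairs which are not good, where only its budget is
guaranteed.

\begin{lem}\label{lem:need}
Let $d\ge d_0$ and suppose that $(U,\theta)$ is good with probability at least $1/2$.
If $Y$ is the output of an accurate algorithm and $\Pi$ is an orthogonal projection whose
range contains $Y$, then $\E|\Pi\vartheta|^2\ge K/6400$.
\end{lem}

\begin{proof}
Fix a good pair. We can couple $Y$ with $X\sim\pi$ so that $|Y-X|\le\sqrt K/16$ with
probability at least $3/4$. With probability at least $1/2$ we then have
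$\ip\theta Y\ge K/8$ and $|Y|\le5\sqrt d$. On this event,
$|\Pi\vartheta|\ge\ip\vartheta Y/|Y|\ge\sqrt K/40$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:easy}}

Take $U$ as in (\ref{eq:easy}) with $K=c_*d$, where $c_*$ is a small constant. Set
$\delta_0=(c_*/1536)^{1/2}$, so that (\ref{eq:budget}) applies. With probability
$1-o(1)$ we have $K/2\le|\theta|^2\le2K$. The Hessian of $\chi\ip\theta\cdot$ then has
norm at most $C\sqrt{c_*}$, and $|\nabla U(0)|=|\theta|\le\sqrt d/2$. On the ball
$\{|x|\le4\sqrt d\}$ the measures $\pi$ and $\gamma_\theta$ are proportional, and both
give this ball mass $1-o(1)$. Since $\gamma_\theta\{\ip\theta x<K/4\}\le e^{-K/16}$, the
pair is good.

Consider an accurate algorithm with budget $n$. We use Lemmas \ref{lem:subspace} and
\ref{lem:need} with $f_i=U(x_i)/s$, viewed as a function of $\vartheta$, and with
$\mathcal F_0$ generated by the internal randomness of the algorithm. The gradient of
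$f_i$ is parallel to $x_i$ and has squared norm at most $25K/s^2$.

First let $\Pi_i$ project on the span of $x_1,\dots,x_i$, adding $Y$ when $i=n+1$. This
gives $K/6400\le2(n+1)$, so $n\ge cd$. Next let $\Pi_i=0$ for $i\le n$, and let
$\Pi_{n+1}$ project on the span of $Y$. This gives $K/6400\le2+25Kn/s^2$, so $n\ge cs^2$.
\qed

\subsection{Proof of Proposition \ref{prop:hard}}

Put $\delta_1=\max(\delta,d^{-3/8})$ for the Wasserstein bound, and $\delta_1=d^{-3/8}$
for the total variation bound. Let $B_*=\delta_1^{-2/3}$ and $L_0=\log(ds)$. Let $n$ be
the budget to be bounded, and put $B=n/s^2$. We must show that $B\ge cB_*/L_0^2$.

By Proposition \ref{prop:easy}, $n\ge2$, and we may assume that $B_*\ge C_3L_0^2$ for a
constant $C_3$ as large as we wish. We may also assume that $B\le d^{1/4}$, so that
$\log n\le2L_0$. For small constants $c_1,c_2$, to be chosen before $C_3$, define $K$,
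$r$ and $A$ by
\begin{equation}\label{eq:scales}
K=1536\,\delta_1^2d,\qquad A=\frac{c_1r^4d}{\log d},\qquad K=\frac{c_2r^2A}{\log d}.
\end{equation}
Then $r^2=C(\log d)^{2/3}/B_*$, and hence
\begin{equation}\label{eq:sizes}
d^{-1/4}\le r^2\le\frac1{4\log d},\qquad B_*\le d^{1/4}\le K\le A\le r^4d,\qquad
\log n\le\frac A{200}.
\end{equation}
By (\ref{eq:budget}) there is an accurate algorithm with budget $n$. We run it on the
random potential (\ref{eq:hard}).

\subsubsection{The Hessian}

For $k=0,1,2$, consider the Gaussian process $\partial_e^k\Phi(x)$, indexed by
$|x|\le5\sqrt d$ and unit vectors $e$. Its standard deviation is at most
$C\sqrt A\,\ell^{-k}$. Its canonical metric is at most
$C\sqrt A\,\ell^{-k}(|x-x'|/\ell+|e-e'|)$. For $0<t\le1$, its covering number at scale
$t\sqrt A\,\ell^{-k}$ is thus at most $(C/(rt))^{2d}$. Dudley's inequality
\cite[Section 8.1]{Ver} bounds the expected supremum by a constant times the integral,
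over all scales, of the square root of the logarithm of the covering number. With
Markov's inequality, it shows that with probability at least $9/10$,
\begin{equation}\label{eq:sup}
\sup_{|x|\le5\sqrt d}\|\nabla^k\Phi(x)\|\le C\ell^{-k}\sqrt{Ad\log d}
=C\sqrt{c_1}\,\ell^{2-k},\qquad k=0,1,2.
\end{equation}
Here matrices carry the operator norm. Since $\|\nabla^k\chi\|\le Cd^{-k/2}\le C\ell^{-k}$,
the same bounds hold for $\Psi$ on all of $\R^d$. For small $c_1$ we obtain
$\|\nabla^2\Psi\|\le1/6$. Moreover, by (\ref{eq:scales}),
\[
\frac{|\nabla\Psi|^2}{A^2}\le\frac{C\log d}{r^2A}=\frac{Cc_2}K,\qquad
\frac{\|\nabla^2\Psi\|}A\le\frac{c_2}K.
\]
We have $|g|\le2aK$, $|g'|\le1$ and $|g''|\le C/(aK)$. If $|\theta|^2\le2K$, the product
rule gives
\[
\|\nabla^2\Gamma\|\le C\left\{aK\Big(\frac{|\nabla\Psi|^2}{A^2}
+\frac{\|\nabla^2\Psi\|}A\Big)+\frac{\sqrt K\,|\nabla\Psi|}A+\frac1a\right\}
\le C\Big(ac_2+\sqrt{c_2}+\frac1a\Big).
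\]
Choose $a\ge3$ large and then $c_2$ small, so that this is at most $1/6$ and also
$\sup|\varphi'|\sup|g|\le A$. Then
$|\nabla U(0)|\le2|\nabla\Psi(0)|+|\theta|\le C\ell+\sqrt{2K}\le\sqrt d/2$ for large $d$.
The first line of (\ref{eq:good}) therefore holds with probability at least
$9/10-o(1)$.

\subsubsection{The displacement of the target}

Fix $\theta$ with $k:=|\theta|^2\in[K/2,2K]$. The target is proportional to
$e^{\Psi+\Gamma}\gamma$. Let $E=\{x:\ip\the2x<K/4\}$, so that $\gamma_\theta(E)\le e^{-k/8}$.
Since $\Gamma(x)\le\max(0,\ip\theta x)$ and $\E e^{\Psi(x)}\le e^{A/2}$,
\begin{equation}\label{eq:num}
\E\int_Ee^{\Psi+\Gamma}\rd\gamma\le e^{A/2}\{1+e^{k/2}\gamma_\theta(E)\}
\le2e^{(A+k)/2}e^{-k/8}.
\end{equation}

To bound the normalizing constant from below, let
$\mathcal Z=e^{-A/2}\int e^\Phi\rd\gamma_\theta$. Then $\E\mathcal Z=1$. Since
$\Pro(|Z-Z'|^2\le d)\le e^{-cd}$, (\ref{eq:sizes}) gives
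\[
\E\mathcal Z^2=\E\exp\big(Ae^{-|Z-Z'|^2/(2\ell^2)}\big)
\le\exp\big(Ae^{-1/(2r^2)}\big)+e^{A-cd}=1+o(1).
\]
Hence $\mathcal Z\to1$ in probability. On the random set
\[
E'=\{x:|x|\le4\sqrt d,\ |\ip\theta x|\le aK,\ \Phi(x)\ge A/2\}
\]
we have $\Psi+\Gamma=\Phi+\ip\theta\cdot$. Weighting by $e^{\Phi(x)-A/2}$ turns the law of
$\Phi(x)$ into $\N(A,A)$. The expected contribution to $\mathcal Z$ of the complement of
$E'$ is therefore at most
\[
\gamma_\theta\{|x|>4\sqrt d\}+\gamma_\theta\{|\ip\theta x|>aK\}+e^{-A/8}=o(1).
\]
Thus $\int e^{\Psi+\Gamma}\rd\gamma\ge\frac12e^{(A+k)/2}$ with probability $1-o(1)$. By
(\ref{eq:num}) and Markov's inequality, $\pi(E)\le1/20$ with probability $1-o(1)$. We
conclude that $(U,\theta)$ is good with probability at least $1/2$.

\subsubsection{The number of wells found}

Call the query $x_i$ \emph{deep} if $\Phi(x_i)>A/4$. Going through the queries in order,
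call a deep query a \emph{centre} if its distance from every earlier centre exceeds
$\ell\sqrt{2\log n}$. Let $N$ be the number of centres. We claim that
\begin{equation}\label{eq:wells}
\E N\le400B+1.
\end{equation}

First take deterministic points $x_1,\dots,x_n$. The sum of $\Phi$ over any $j$ of them
with mutual distances above $\ell\sqrt{2\log n}$ has variance at most
$A(j+j^2/n)\le2jA$. This sum exceeds $jA/4$ with probability at most $e^{-jA/64}$. A union
bound and (\ref{eq:sizes}) give $\Pro(N\ge j)\le n^je^{-jA/64}\le e^{-jA/100}$. Hence
\begin{equation}\label{eq:prior}
\E\exp(AN/200)\le2\qquad\text{for deterministic points.}
\end{equation}

Now return to the algorithm, and condition on $\theta$, on the internal randomness and on
all replies. The points $x_i$ are then fixed. Let $\nu_0=\N(0,\Sigma)$ be the prior law of
$(\Phi(x_i))_{i\le n}$ at these points, and let $\nu$ be its posterior law. The entropy
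inequality $\int f\,\rd\nu\le\KL(\nu|\nu_0)+\log\int e^f\rd\nu_0$ and (\ref{eq:prior}) give
\begin{equation}\label{eq:DV}
\frac A{200}\E N\le\E\,\KL(\nu|\nu_0)+\log2.
\end{equation}

We bound this mutual information by a Fisher information, as in \cite{ALPC}. The value
$U(x_i)$ depends on the field only through $\Phi(x_i)$. Its derivative $b_i$ with respect
to $\Phi(x_i)$ satisfies $|b_i|\le1+\sup|\varphi'|\sup|g|/A\le2$. By Bayes' formula, the
gradient of $\log(\rd\nu/\rd\nu_0)$ at the true field has entries $\xi_ib_i/s$. The
logarithmic Sobolev inequality for $\nu_0$, which is a linear image of a standard Gaussian
law, yields
\[
\E\,\KL(\nu|\nu_0)\le\frac1{2s^2}\E\sum_{i,j}\xi_i\xi_jb_ib_j\Sigma_{ij}
=\frac A{2s^2}\sum_i\E\,b_i^2\le2AB.
\]
The equality holds because, for $i<j$, the error $\xi_j$ is independent of
$(\xi_i,x_i,x_j,\Phi,\theta)$, and because $\Sigma_{ii}=A$. Substitution in (\ref{eq:DV})
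proves (\ref{eq:wells}).

\subsubsection{Conclusion}

Apply Lemma \ref{lem:subspace} with $f_i=U(x_i)/s$, and with $\mathcal F_0$ generated by the
whole field $\Phi$ and the internal randomness. For $i\le n$, let $\Pi_i$ project on the span
of the centres among $x_1,\dots,x_i$. This projection is $\mathcal F_{i-1}$-measurable. Let
$\Pi_{n+1}$ project on the span of all centres and $Y$. We have
\[
\nabla f_i(\vartheta)=-\frac1s\sqrt{\frac Kd}\;
\varphi\big(\Psi(x_i)/A\big)\,g'(\ip\theta{x_i})\,x_i.
\]
This vanishes unless $x_i$ is deep and $|x_i|\le5\sqrt d$. A deep query lies within
$\ell\sqrt{2\log n}$ of a centre in the range of $\Pi_i$. Therefore
\[
|(I-\Pi_i)\nabla f_i(\vartheta)|^2\le\frac{2Kr^2\log n}{s^2}.
\]
Lemmas \ref{lem:subspace} and \ref{lem:need}, together with (\ref{eq:wells}), now give
\[
\frac K{6400}\le800B+4+2BKr^2\log n.
\]
Since $K\ge d^{1/4}$ is large, it follows that
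\[
B\ge c\min\Big\{K,\frac1{r^2L_0}\Big\}\ge\frac{cB_*}{L_0^2},
\]
which is the required bound. \qed

\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{AR} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 2009.
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
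\bibitem{CLW} Y. Cao, J. Lu and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. \emph{Commun. Math. Sci.} 19, 2021.
\bibitem{CD} D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.} 110, 1999.
\bibitem{CBL} N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli} 28, 2022.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{DPDK} A. Doucet, M. K. Pitt, G. Deligiannidis and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika} 102, 2015.
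\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{GLL} S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.
\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
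\bibitem{OW} W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
\bibitem{Pis} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{RSBG} A. Roy, L. Shen, K. Balasubramanian and S. Ghadimi. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. \emph{Bernoulli} 28, 2022.
\bibitem{SL} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{STRR} C. Sherlock, A. H. Thiery, G. O. Roberts and J. S. Rosenthal. On the efficiency of pseudo-marginal random walk Metropolis algorithms. \emph{Ann. Statist.} 43, 2015.
\bibitem{VBDD} P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis and A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296, 2017.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
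\end{thebibliography}

\noindent\emph{Typographical correction.} In Appendix B.3.2, the set $E$ should read
$E=\{x:\ip{\theta}{x}<K/4\}$, as in (\ref{eq:good}).
\end{document}
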